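\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asm}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\Cov}{Cov}

\title{Optimal Convergence Rates for Non-Normal Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sampler of a diffusion model is a random walk, usually with Gaussian steps. Li (2024) showed that, for additive noise, other standardized step distributions lead to the same limiting diffusion. We find the optimal rate of this convergence, and we allow the noise coefficient to depend on the state and to be degenerate. For Lipschitz coefficients in any dimension, a walk with $n$ steps driven by i.i.d.\ noise can be coupled to the diffusion with uniform error $O(n^{-1/2}\log n)$ if the noise has an exponential moment, and $O(n^{1/q-1/2})$ if it has a moment of order $q>2$. The Koml\'os--Major--Tusn\'ady rates for sums therefore hold for general It\^o equations. The first rate is exact whenever the first step of the walk is not Gaussian.
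\end{abstract}

\section{Introduction}

Diffusion models \cite{ho,song} generate data by discretizing a stochastic differential equation (SDE). The noise injected at each step is normally Gaussian, but Li \cite{li} proposed Laplace and uniform noise as alternatives. The justification is the Structured Invariance Principle of that paper: if the coefficients are Lipschitz, the diffusion coefficient is a scalar function of time, and the noise is standardized with bounded fourth moments, then the walk converges in distribution to the SDE.

A sampler takes finitely many steps, so one would like to know how much accuracy is lost by changing the noise. In this work we determine the order of the loss for whole trajectories. For i.i.d.\ noise we replace convergence in distribution by a coupling with the optimal rate, reduce the fourth moment to any moment above the second, and admit matrix-valued, state-dependent diffusion coefficients. For such coefficients, the pathwise bounds we know of in the literature are no better than $n^{-1/4}$. We obtain $n^{-1/2}\log n$ and a matching lower bound.

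\section{Background}

We consider the It\^o equation
\begin{equation}\label{eq:sde}
\dd x=f(x,t)\,\dd t+g(x,t)\,\dd W,\qquad x(0)=x_0,\quad t\in[0,1],
\end{equation}
where $f$ takes values in $\R^d$, $g$ takes values in $\R^{d\times D}$, and $W$ is a standard Brownian motion in $\R^D$. The forward process of a diffusion model has this form. So does the generative process once time is reversed, with the learned score included in $f$ \cite{song}.

Write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_r$ for the $L^r$ norm, and $\br{x}=1+|x|$. We compare two processes in the Wasserstein distance on paths,
\[
\W_r(X,Y)=\inf\Big\|\sup_{0\le t\le 1}|X(t)-Y(t)|\Big\|_r ,
\]
the infimum being over all couplings. It bounds the error in the expectation of every $1$-Lipschitz functional of the trajectory, and convergence in $\W_r$ implies convergence in distribution.

\section{Rates of Convergence of Non-Normal Random Walks}
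\label{sec:rates}

Convergence in distribution of Markov chains to diffusions is classical \cite{sv}. For $f=0$ and $g=1$, the optimal rates are due to Koml\'os, Major and Tusn\'ady (KMT) \cite{kmt} and Sakhanenko \cite{sakh}. They were extended to vectors by Einmahl \cite{einmahl}, Zaitsev \cite{zaitsev}, and G\"otze and Zaitsev \cite{gz}. When $g$ is a Lipschitz function of time alone, as in \cite{li}, the solution is a Lipschitz function of the driving path, and these rates carry over by Gronwall's inequality. We claim no novelty for the upper bounds in that special case.

When $g$ depends on the state, the solution need not be a continuous function of the driving path, and much less is known. Kifer \cite[Theorem 2.1]{kifer} studies the walk defined below, with bounded Lipschitz coefficients and bounded noise, and obtains $\W_2=O(n^{-1/(400d)})$. Friz and Kifer \cite{fk} use rough paths to obtain a small polynomial rate for smooth coefficients and weakly dependent noise. In dimension one, Ankirchner, Kruse and Urusov \cite{aku} obtain $n^{-1/4+\eps}$ for coin-tossing approximations of possibly irregular diffusions. Gelbrich \cite{gelbrich} applies the KMT theorem inside each step of a coarser scheme. Davie \cite{davie} and Flint and Lyons \cite{fl} use dyadic couplings to approximate L\'evy areas in schemes whose increments are already Gaussian.

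The exponent $1/4$ is what a single time scale gives. Freezing the coefficients on blocks of $m$ steps costs $\sqrt{m/n}$, and replacing the block sums by Gaussians costs $1/\sqrt m$. We get past it by working at all dyadic scales.

\subsection{Structured Random Walks}

We extend the definition of \cite{li} to state-dependent $g$.

\begin{defn}[Structured Random Walks]
Let $n\ge2$, $h=1/n$ and $t_k=kh$. Let $z_0,z_1,\dots$ be independent vectors in $\R^D$ with mean zero and identity covariance. The \emph{structured random walk} for \eqref{eq:sde} is
\[
x_{k+1}=x_k+h\,f(x_k,t_k)+\sqrt h\,g(x_k,t_k)\,z_k,
\]
and its extension to continuous time is $\bar x_n(t)=x_{\lfloor nt\rfloor}$.
\end{defn}

Throughout, $f$ and $g$ are Lipschitz in space and $\frac12$-H\"older in time, with constant $K$ (Assumption~\ref{asm} in Appendix~\ref{sec:reg}). They need not be bounded or differentiable, and $g$ may be degenerate. The noise need not be symmetric, have a density, or have independent coordinates.

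\subsection{A Sharp Invariance Principle}

\begin{thm}[Sharp Structured Invariance Principle]\label{thm:main}
Let the $z_k$ be i.i.d.\ copies of $z$.
\begin{enumerate}
\item[(a)] If $\E e^{\eta|z|}<\infty$ for some $\eta>0$, then for every $r\in[1,\infty)$ and $n\ge2$,
\[
\W_r(\bar x_n,x)\le C\br{x_0}\,\frac{\log n}{\sqrt n},
\]
where $C$ depends only on $r,d,D,K$ and the law of $z$.
\item[(b)] If $\E|z|^q\le A_q$ for some $q>2$, then for every $n\ge2$,
\[
\W_q(\bar x_n,x)\le C\br{x_0}\,n^{1/q-1/2},
\]
where $C$ depends only on $q,A_q,d,D,K$.
\end{enumerate}
Each bound is achieved by a coupling of $(z_k)$ with $W$ that does not depend on $f$, $g$ or $x_0$.
\end{thm}

Neither rate can be improved.

\begin{thm}[Lower Bounds]\label{thm:lower}
\begin{enumerate}
\item[(a)] In the setting of Theorem~\ref{thm:main}(a), suppose that $g(x_0,0)z$ is not a (possibly degenerate) Gaussian vector. Then $\W_1(\bar x_n,x)\ge c\,n^{-1/2}\log n$ for some $c>0$ and all large $n$.
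\item[(b)] Let $d=D=1$, $f=0$, $g=1$ and $q>2$. For every large $n$ there is a standardized law with $\E|z|^q\le2$ for which $\W_1(\bar x_n,x)\ge\frac14 n^{1/q-1/2}$.
\end{enumerate}
\end{thm}

Li does not require the $z_k$ to have a common law. The next statement covers that case under the fourth-moment hypothesis of \cite{li}. By Theorem~\ref{thm:lower}(b), it is optimal up to the logarithm.

\begin{prop}\label{prop:indep}
If the $z_k$ are independent with $\sup_k\E|z_k|^4\le A_4$, then
$\W_2(\bar x_n,x)\le C\br{x_0}(n^{-1}\log n)^{1/4}$, where $C$ depends only on $A_4,d,D,K$.
\end{prop}

The proof of Theorem~\ref{thm:main} has two parts. First, we generate the noise by repeated random swaps between the two halves of each dyadic block. The difference between the half-sums is then a sum of independent signs, which we couple to a Gaussian that is exactly independent of the block sum. This gives every block its own Brownian motion. Second, we use these Brownian motions to build $O(\log n)$ processes that lead from the walk to the diffusion. Within a block, two consecutive processes differ by a shift of the noise that looks into the future. The shift has only $2D$ parameters, so it can be controlled by chaining without differentiating $g$.

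Several ingredients are borrowed. The dyadic scheme is that of \cite{kmt}. Exchangeability is used for strong embeddings in \cite{chatterjee,bg}. Bounding a transport cost along a Gaussian interpolation goes back to \cite{ov}, and was developed for the central limit theorem in \cite{bonis,fangkoike}. The passage from local to global errors is Milstein's \cite{milstein}, and the truncation that yields part (b) follows \cite{sakh}. Theorem~\ref{thm:lower}(a) adapts the argument of B\'artfai and of Erd\H{o}s and R\'enyi \cite{bartfai,er}.

\section{Consequences for Non-Normal Diffusion Models}

Consider a sampler whose coefficients, including the learned score, satisfy Assumption~\ref{asm}. Since the coupling does not depend on $x_0$, Theorem~\ref{thm:main} also holds for an independent random initial state, with $\br{x_0}$ replaced by its $L^r$ or $L^q$ norm.

\subsection{Gaussian, Laplace and Uniform Steps}

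Gaussian steps give $\W_r=O(\sqrt{\log n/n})$; see \eqref{eq:em}. Now take the Laplace or uniform steps of \cite{li}, a fixed initial state, and a noise coefficient that is nonzero at the start. Theorems~\ref{thm:main} and~\ref{thm:lower} give $\W_r\asymp\log n/\sqrt n$ for every $r$. The same holds for random signs. Thus every such choice loses a logarithmic factor against Gaussian steps, and matching finitely many further Gaussian moments does not remove the loss.

\subsection{Heavy-Tailed Steps}

Standardized Student steps with $\nu>2$ degrees of freedom give the rate $n^{1/q-1/2}$ for every $q\in(2,\nu)$. The range $2<\nu\le4$ lies outside the hypotheses of \cite{li}.

\subsection{State-Dependent Noise}

All the upper bounds above hold for samplers with a state-dependent preconditioner. They also apply to the iterated sums $n^{-l/2}\sum_{k_1<\dots<k_l<\lfloor nt\rfloor}z_{k_1}\otimes\dots\otimes z_{k_l}$, which, up to any fixed order, form a structured random walk with linear $g$. Under an exponential moment, one coupling therefore approximates the iterated It\^o integrals of each fixed order, including L\'evy area, within $O(n^{-1/2}\log n)$.

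\section{Conclusion and Limitations}

Structured random walks with Lipschitz coefficients and i.i.d.\ noise approach their diffusion limits at the same rates as plain sums approach Brownian motion. We have not tracked how the constants depend on the dimension, and the bounds do not include the error in learning the score. For noise that is not identically distributed we prove only Proposition~\ref{prop:indep}. Whether Theorem~\ref{thm:main} extends to that case for state-dependent $g$ is left open.

\appendix

\section{Derivations}

\subsection{Coupling a Sum of Random Signs with a Gaussian}

\begin{lem}\label{lem:signs}
Let $v_1,\dots,v_m\in\R^D$ and $\sigma>0$. Let $\eps_i$ be independent fair signs, and put
\[
V=\sum_i\eps_iv_i,\qquad \Sigma=\sum_iv_iv_i^{\top},\qquad
\alpha^2=\frac{|\Sigma-\sigma^2\Id|^2+\sum_i|v_i|^4}{\sigma^2},\qquad
b=\frac{\sum_i|v_i|^3}{\sigma^2}.
\]
There is a standard Gaussian vector $\gamma$, given by a jointly measurable function of $(v_i)$, $(\eps_i)$ and an independent uniform variable, such that
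\begin{equation}\label{eq:signs}
\|V-\sigma\gamma\|_k\le C_D(\alpha\sqrt k+bk)\qquad\text{for all }k\ge2 .
\end{equation}
If $b\le b_0$, then $\E e^{c|V-\sigma\gamma|}\le2e^{\alpha^2}$ for some $c=c(D,b_0)>0$.
\end{lem}

\begin{proof}
Let $G$ be a standard Gaussian vector independent of the signs. For $0<\theta\le\pi/2$ put
\[
Y_\theta=V\cos\theta+\sigma G\sin\theta,\qquad
u_\theta(y)=\E[\partial_\theta Y_\theta\mid Y_\theta=y]=\frac{y\cos\theta-\E[V\mid Y_\theta=y]}{\sin\theta}.
\]
The laws of $Y_\theta$ solve the continuity equation with velocity $u_\theta$. The Jacobian of $\E[V\mid Y_\theta=y]$ is $\cos\theta\,\Cov(V\mid Y_\theta=y)/(\sigma\sin\theta)^2$, and $V$ is bounded. So $u_\theta$ is smooth and globally Lipschitz, uniformly for $\theta$ away from $0$. By uniqueness for the continuity equation, the solution of $\partial_\theta\widetilde Y_\theta=u_\theta(\widetilde Y_\theta)$ with $\widetilde Y_{\pi/2}=\sigma\gamma$, $\gamma$ standard Gaussian, has the law of $Y_\theta$ at each $\theta$.

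We show that $\int_0^{\pi/2}\|u_\theta(Y_\theta)\|_k\,\dd\theta$ is at most the right side of \eqref{eq:signs}. Then $\widetilde Y_{0+}$ exists and has the law of $V$, and Minkowski's inequality gives \eqref{eq:signs} for the pair $(\widetilde Y_{0+},\gamma)$. The law of this pair is measurable in $(v_i)$, and we sample $\gamma$ from its conditional law given $\widetilde Y_{0+}=V$.

Put $\rho=\sigma\tan\theta$, $a_i=v_i\cdot G/\rho$ and $\mu_i=|v_i|/\rho$. Given the signs other than $\eps_i$, observing $Y_\theta$ is the same as observing $\eps_iv_i+\rho G$. Bayes' formula gives
$\E[\eps_i\mid Y_\theta,(\eps_l)_{l\ne i}]=\tanh(a_i+\eps_i\mu_i^2)$.
Since $\partial_\theta Y_\theta=\sin\theta\,(\sigma^2G/\rho-V)$,
\[
u_\theta(Y_\theta)=\sin\theta\;\E\Big[\frac{\sigma^2G}{\rho}-\sum_iv_i\tanh(a_i+\eps_i\mu_i^2)\,\Big|\,Y_\theta\Big].
\]
Write $\tanh(a_i+\eps_i\mu_i^2)=a_i+c_i+\eps_id_i$, where $c_i$ and $d_i$ are functions of $G$. Then $|d_i|\le\min(1,\mu_i^2)\le\mu_i$. The function $\psi(a)=\frac12(\tanh(a+\mu^2)+\tanh(a-\mu^2))$ satisfies $\psi(0)=0$ and $0\le1-\psi'(a)\le\min(1,a^2+\mu^4)$. Hence
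\[
|c_i|\le\mu_i|G|\min\big(1,\mu_i^2(1+|G|^2)\big),\qquad
\|c_i\|_k\le C\sqrt k\,\mu_i\min(1,k\mu_i^2).
\]
We have $\sum_iv_ia_i=\Sigma G/\rho$, and Khintchine's inequality applies to $\sum_i\eps_id_iv_i$ given $G$. Using $\sin\theta/\rho\le1/\sigma$ and $\rho\ge\sigma\theta$, we get
\[
\|u_\theta(Y_\theta)\|_k\le C\sqrt k\,\Big(\alpha+\frac1\sigma\sum_i|v_i|^2\min\Big(1,\frac{k|v_i|^2}{\sigma^2\theta^2}\Big)\Big).
\]
The integral of the minimum over $\theta>0$ is $2\sqrt k|v_i|/\sigma$, which proves \eqref{eq:signs}.

Finally, $\alpha^k\le k^{k/2}e^{\alpha^2}$. So for $b\le b_0$ we have $\E|V-\sigma\gamma|^k\le(C'k)^ke^{\alpha^2}$ for all integers $k\ge1$. Sum the exponential series with $c=1/(2eC')$.
\end{proof}

\subsection{Coupling a Sum of Independent Vectors with a Gaussian}

The next bound is of the type proved in \cite{rio,bonis}. It is needed only for Proposition~\ref{prop:indep}, and we derive it for completeness.

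\begin{lem}\label{lem:clt}
Let $z_1,\dots,z_m$ be independent and standardized, with $\E|z_k|^4\le A_4$. Then $\sum_kz_k$ can be coupled with $G\sim\mathcal N(0,m\Id)$ so that $\|\sum_kz_k-G\|_2\le C(D,A_4)$.
\end{lem}

\begin{proof}
We may assume $A_4\ge3D^2$. Let $w<\infty$ be the supremum of the optimal coupling error over all such sequences of length $m$. Take an independent copy $(z_k')$, and put $z_k^+=(z_k+z_k')/\sqrt2$ and $v_k=(z_k-z_k')/2$. The $z_k^+$ again satisfy the hypotheses, since $\E|z_k^+|^4=\frac12(\E|z_k|^4+D^2+2D)$. By symmetry, $\sum z_k$ has the law of $2^{-1/2}\sum z_k^++\sum\eps_kv_k$, with independent fair signs $\eps_k$.

Replacing $v_k$ by $v_k\one\{|v_k|\le\sqrt m\}$ costs at most $C$ in $L^2$. Apply Lemma~\ref{lem:signs} to the truncated vectors, given $(z_k,z_k')_k$, with $\sigma^2=m/2$. We have $|\E\Sigma-\sigma^2\Id|\le C$ and $\E|\Sigma-\E\Sigma|^2\le Cm$, and the truncated sixth moments are at most $Cm$. Thus $\E\alpha^2+\E b^2\le C$. The resulting Gaussian is independent of $(z_k^+)$, so $w\le C+w/\sqrt2$.
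\end{proof}

\section{Proofs}

\subsection{Regularity Conditions}\label{sec:reg}

\begin{asm}\label{asm}
We have $|f(0,0)|+|g(0,0)|\le K$ and, for all $x,y\in\R^d$ and $s,t\in[0,1]$,
\[
|f(x,t)-f(y,s)|+|g(x,t)-g(y,s)|\le K\big(|x-y|+\br x|t-s|^{1/2}\big).
\]
\end{asm}

We extend $f$ and $g$ to $t>1$ by their values at $t=1$. Constants $C$ may change from line to line. They never depend on $n$, on the starting point, or on the interval under consideration. Moment exponents satisfy $r\ge2$. Unless stated otherwise, times lie in the grid $h\mathbb Z$. We write ``$\xi_t=O(a)$ on $I$'' for $\|\max_{t\in I}|\xi_t|\|_r\le Ca$.

\subsection{Simple Properties of Structured Random Walks}

For a path $\omega$, put $\dd\omega_t=\omega_{t+h}-\omega_t$, and let $\omega(I)$ be its increment over an interval $I$. Define the Euler map $\Phi_{s,t}=\Phi_{s,t}(x;\omega)$ by
\[
\Phi_{s,s}=x,\qquad \Phi_{s,t+h}=\Phi_{s,t}+hf(\Phi_{s,t},t)+g(\Phi_{s,t},t)\,\dd\omega_t .
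\]
The walk is $X_t=\Phi_{0,t}(x_0;S)$, where $S_t=\sqrt h\sum_{k<nt}z_k$.

Let $I=[s,u]$ have length $H\le2$. Call $\omega$ \emph{admissible} on $I$ for the exponent $r$ if its increments are independent and centered, with $\E|\dd\omega_t|^2\le Ch$ and $\E|\dd\omega_t|^r\le ChH^{r/2-1}$. Brownian motion is always admissible. The Burkholder--Rosenthal inequality \cite{burk} states that martingale differences $\xi_k$ satisfy
\[
\E\max_l\Big|\sum_{k\le l}\xi_k\Big|^r\le C\,\E\Big(\sum_k\E_{k-1}|\xi_k|^2\Big)^{r/2}+C\sum_k\E|\xi_k|^r .
\]
For admissible $\omega$ and nonanticipating $\varphi$, this and H\"older's inequality give
\begin{equation}\label{eq:M}
\E\max_{t\le t_1}\Big|\sum_{s\le t'<t}\varphi_{t'}\,\dd\omega_{t'}\Big|^r\le CH^{r/2-1}\sum_{s\le t<t_1}h\,\E|\varphi_t|^r,\qquad t_1\in I .
\end{equation}
The same bound holds with $h$ in place of $\dd\omega_{t'}$.

\begin{lem}\label{lem:euler}
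If $\omega$ satisfies \eqref{eq:M}, then on $I$,
\begin{align}
\Phi_{s,t}(x;\omega)&=x+O(\br x\sqrt H),\label{eq:E1}\\
\Phi_{s,t}(x;\omega)&=x+g(x,s)(\omega_t-\omega_s)+O(\br xH),\label{eq:E2}\\
\Phi_{s,t}(x;\omega)-\Phi_{s,t}(y;\omega)&=x-y+O(|x-y|\sqrt H).\label{eq:E3}
\end{align}
If $\omega$ is admissible, then also
\begin{equation}\label{eq:E4}
\E\Phi_{s,u}(x;\omega)=x+\sum_{s\le t<u}h\,\E f(\Phi_{s,t}(x;\omega),t).
\end{equation}
\end{lem}

\begin{proof}
Let $a(t)=\E\max_{t'\le t}|\Phi_{s,t'}-x|^r$. By \eqref{eq:M}, $a(t)\le CH^{r/2-1}\sum_{t'<t}h(\br x^r+a(t'))$, and Gronwall's inequality gives \eqref{eq:E1}. The same argument for the difference of two solutions gives \eqref{eq:E3}. For \eqref{eq:E2}, the drift sum is $O(\br xH)$, and we apply \eqref{eq:M} to $g(\Phi_{s,t},t)-g(x,s)=O(\br x\sqrt H)$. Identity \eqref{eq:E4} holds because the noise terms are centered.
\end{proof}

To measure an error made over an interval of length $H$, put
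\[
[\xi]=H^{-1/2}\|\xi\|_r+H^{-1}|\E\xi| .
\]

\begin{lem}\label{lem:acc}
Let $(U_i,V_i)_{0\le i\le2/H}$ be adapted, with $U_0=0$. Suppose that $[U_{i+1}-U_i]$, computed conditionally on the past at step $i$, is at most $C|U_i|+V_i$. Then $\|\max_i|U_i|\|_r\le C\max_i\|V_i\|_r$.
\end{lem}

\begin{proof}
Split each increment into its conditional mean and a martingale difference. The Burkholder--Davis--Gundy (BDG) and Minkowski inequalities give
$\|\max_{i\le k}|U_i|\|_r^2\le CH\sum_{i<k}(\|U_i\|_r^2+\|V_i\|_r^2)$. Apply Gronwall's inequality.
\end{proof}

We also use the standard Euler--Maruyama bound
\begin{equation}\label{eq:em}
\Big\|\sup_{t\in[0,1]}|\Phi_{0,\lfloor nt\rfloor h}(x_0;W)-x(t)|\Big\|_r\le C\br{x_0}\sqrt{\log n/n},
\end{equation}
where $x$ solves \eqref{eq:sde} with the same $W$ and the supremum is over real $t$. At grid times the error is $O(\br{x_0}\sqrt h)$ by the BDG and Gronwall inequalities, as in \cite[Section 10.2]{kp}. Within a step, the continuous form of \eqref{eq:E2} gives $x(t)-x(t_k)=g(x(t_k),t_k)(W_t-W_{t_k})+O(\br{x_0}h)$. Taking the maximum over $k$ gives \eqref{eq:em}.

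\subsection{Main Result}

Put $p=\lceil\log n\rceil$. Both parts of Theorem~\ref{thm:main} will be reduced to the case where the $z_k$ are i.i.d.\ and, for a positive integer $\tau$,
\begin{equation}\label{eq:B}
\E\big[|z|^2e^{|z|/\tau}\big]\le A,\qquad p\tau^2<n .
\end{equation}
Under \eqref{eq:B}, constants depend only on $r,A,d,D,K$, and not on $\tau$. Set
\[
\kappa=\tau/\sqrt n,\qquad m_j=2^jp,\qquad H_j=\kappa^2m_j,\qquad \delta_j=\kappa(1+2^{-j}\sqrt p),
\]
and let $N$ be the least integer with $H_N\ge1$. Then
\[
H_N<2,\quad 2^N<2n,\quad N\le3p,\quad \delta_j\le2\sqrt{H_j},\quad \delta_j\le\delta_{j-1}\le2\delta_j,\quad \sum_{j\le N}\delta_j\le C\kappa p .
\]
A \emph{block of level $j$} is an interval $I=[iH_j,(i+1)H_j]\subset[0,H_N]$, with left half $I^-$ and right half $I^+$. Since $\E|z|^r\le C\tau^{r-2}$, the path $S$ is admissible on every block for every $r$. Let $\lambda_I$ be the continuous function that is $0$ to the left of $I$, $1$ to the right of $I$, and affine on $I$. Then $\lambda_I=\frac12(\lambda_{I^-}+\lambda_{I^+})$, and $\Lambda_I=\frac12(\lambda_{I^-}-\lambda_{I^+})$ is a tent supported on $I$.

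The theorem rests on two lemmas.

\begin{lem}[Dyadic coupling]\label{lem:dyadic}
Assume \eqref{eq:B}. One can construct the $z_k$ together with, for each block $I=[s,u]$, a $\sigma$-field $\F_I$ and a Brownian motion $W^I$ on $I$ with $W^I_s=0$, so that the following holds for every $r$. For $I$ of level $j$, put
\[
e_I=S(I)-W^I(I),\qquad Z^j_t=S_s+W^I_t+\lambda_I(t)e_I\quad(t\in I).
\]
\begin{enumerate}
\item[(i)] The $\F_I$ of any one level are independent, and $\F_{I^\pm}\subset\F_I$. Both $W^I$ and the increments of $S$ in $I$ are $\F_I$-measurable.
\item[(ii)] $\|e_I\|_r\le C\delta_j$. If $j\ge1$, then $Z^{j-1}-Z^j=\Delta_I\Lambda_I$ on $I$, for a random vector $\Delta_I$ with $\|\Delta_I\|_r\le C\delta_j$.
\item[(iii)] $S-Z^0=O(\kappa p)$ and $Z^0-Z^N=O(\kappa p)$ on $[0,H_N]$.
\end{enumerate}
\end{lem}

Part (iii) is a KMT-type bound of the kind known from \cite{zaitsev}. What we need is that it holds together with the local properties (i) and (ii).

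\begin{lem}[Transfer]\label{lem:transfer}
For this coupling, with $W=W^{[0,H_N]}$, we have
$\Phi_{0,t}(x_0;S)-\Phi_{0,t}(x_0;W)=O(\br{x_0}\kappa p)$ on $[0,H_N]$, for every $r$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:E1} and \eqref{eq:em}, it suffices to treat large $n$. Under \eqref{eq:B}, the two lemmas and \eqref{eq:em} give
\begin{equation}\label{eq:master}
\W_r(\bar x_n,x)\le C\br{x_0}\,\tau\log n/\sqrt n .
\end{equation}
For (a), take a fixed integer $\tau\ge2/\eta$.

For (b), put $\ell=n^{1/q}$ and $z^\flat=z\one\{|z|\le\ell\}$. Then $|\E z^\flat|\le C\ell^{1-q}$ and $|\Cov z^\flat-\Id|\le C\ell^{2-q}$. For large $n$, the standardized vector $\hat z=(\Cov z^\flat)^{-1/2}(z^\flat-\E z^\flat)$ therefore satisfies
\[
|\hat z|\le2|z^\flat|+2,\qquad \E|z-\hat z|^2\le C\ell^{2-q}=C\ell^2/n,\qquad \E|z-\hat z|^q\le C .
\]
Let $\hat S$ and $\hat X$ be built from the $\hat z_k$. The three paths $S$, $\hat S$ and $(\sqrt n/\ell)(S-\hat S)$ are admissible on $[0,1]$ for the exponent $q$. The noise terms in $X-\hat X$ are
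\[
\big(g(X_t,t)-g(\hat X_t,t)\big)\dd S_t+g(\hat X_t,t)\,\dd(S-\hat S)_t .
\]
So \eqref{eq:M} and Gronwall's inequality give $\|\max_{t\le1}|X_t-\hat X_t|\|_q\le C\br{x_0}\ell/\sqrt n$.

Now take $\tau=\lceil2\ell/((q-2)\log\ell)\rceil$. For $\ell\ge e$ and $0\le y\le\ell$ we have $y\log\ell/\ell\le\log\max(e,y)$. Hence $e^{2|z^\flat|/\tau}\le\max(e,|z|)^{q-2}$, and for large $n$ the vector $\hat z$ satisfies \eqref{eq:B} with $A=A(q,A_q)$. Since $\tau\log n\le C\ell$, the bound \eqref{eq:master} for $\hat X$ is $C\br{x_0}\ell/\sqrt n$. Gluing the two couplings along $(\hat z_k)$ proves (b). None of the couplings involves $f$, $g$ or $x_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dyadic}]
Divide time into \emph{cells} of $\tau^2$ steps, so that a block of level $j$ has $m_j$ cells. A \emph{packet} is a list of $\tau^2$ independent copies of $z$, and its \emph{value} $y$ is their sum divided by $\tau$. The value is standardized. For a unit vector $\theta$, \eqref{eq:B} gives $\E e^{\theta\cdot z/\tau}\le1+A/(2\tau^2)$. Consequently
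\begin{equation}\label{eq:mgf}
\E e^{\theta\cdot y}\le e^{A/2},\qquad \E e^{|y|/D}\le2e^{A/2}.
\end{equation}
Put $\chi_j(y)=y\one\{|y|\le2^{j/8}\}$. By \eqref{eq:mgf},
\begin{equation}\label{eq:trunc}
\|y-\chi_j(y)\|_r+|\Cov\chi_j(y)-\Id|\le C4^{-j}.
\end{equation}

\medskip\noindent\textbf{Step 1: the shuffle.}
Place independent packets in the cells, and call this arrangement $\zeta^N$. For $j=N,\dots,1$, obtain $\zeta^{j-1}$ from $\zeta^j$ as follows. In each block $I$ of level $j$, pair the $i$th cell of $I^-$ with the $i$th cell of $I^+$, draw a fresh fair sign $\eps_{I,i}$, and swap the two packets if $\eps_{I,i}=-1$. Every $\zeta^j$ is an i.i.d.\ arrangement, even conditionally on all the signs. Read the $z_k$ from $\zeta^0$, and let $y_i$ be the value in cell $i$ of $\zeta^0$.

Let $v_{I,i}=\chi_j(y')-\chi_j(y'')$, where $y'$ and $y''$ are the left and right values of the $i$th pair in $\zeta^j$. Swaps at lower levels stay inside $I^-$ or $I^+$. Therefore
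\[
V_I:=\sum_i\eps_{I,i}v_{I,i}=\sum_{i\in I^-}\chi_j(y_i)-\sum_{i\in I^+}\chi_j(y_i),
\qquad S(I^-)-S(I^+)=\kappa(V_I+B_I),
\]
where $B_I$ is the same difference of sums with $y_i-\chi_j(y_i)$ in place of $\chi_j(y_i)$. Apply Lemma~\ref{lem:signs} to the $v_{I,i}$, with $\sigma^2=m_j$ and a fresh uniform variable $U_I$. This gives $\gamma_I$ and the quantities $\Sigma_I,\alpha_I,b_I$. Put
\[
R_I=V_I-\sqrt{m_j}\,\gamma_I,\qquad
\Delta_I=S(I^-)-S(I^+)-\sqrt{H_j}\,\gamma_I=\kappa(R_I+B_I).
\]
The $m_j/2$ vectors $v_{I,i}$ are i.i.d.\ with bounded moments of all orders, and $\E\Sigma_I=m_j\Cov\chi_j(y)$. The Marcinkiewicz--Zygmund inequality and \eqref{eq:trunc} give
\[
\|b_I\|_r\le C,\qquad \|\alpha_I\|_r\le C(1+2^{-j}\sqrt p),\qquad \|B_I\|_r\le C2^{-j}\sqrt p .
\]
By \eqref{eq:signs}, $\|\Delta_I\|_r\le C\delta_j$.

\medskip\noindent\textbf{Step 2: the Brownian motions.}
Let $\G_j$ be generated by $\zeta^N$ and by the signs and uniform variables of levels above $j$. Given $\G_j$, the $\gamma_I$ of level $j$ are independent standard Gaussians, and they are $\G_{j-1}$-measurable. Hence all the $\gamma_J$ of levels at most $j$ are i.i.d.\ and independent of $\G_j$.

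On each block of level $0$, take a fresh Brownian bridge $\beta_I$, extended by zero outside $I$. For level $j\ge1$ put
\[
\beta_I=\beta_{I^-}+\beta_{I^+}+\sqrt{H_j}\,\gamma_I\Lambda_I .
\]
By L\'evy's construction, $\beta_I$ is a Brownian bridge on $I$. It is independent of $S(I)$, which is $\G_j$-measurable.

We next show that $S(I)$ has a coupling with $\mathcal N(0,H_j\Id)$ whose error is at most $C\delta_j$ in every $L^r$. Nothing so far used the value of $N$. So run the construction on a separate space with $N'$ levels and top block $J$, and let $\widetilde W=\beta_J+\lambda_JG$, with an independent $G\sim\mathcal N(0,H_{N'}\Id)$. This is a Brownian motion, and $(S-\widetilde W)(I^\pm)=\frac12((S-\widetilde W)(I)\mp\Delta_I)$. If $I$ has level $j$ and ancestors $I_k$, then
\[
(S-\widetilde W)(I)=\sum_{j<k\le N'}\pm2^{j-k}\Delta_{I_k}+2^{j-N'}(S(J)-G).
\]
The $L^r$ norm is at most $C\delta_j+C2^{j-N'}\sqrt{H_{N'}}$. Choosing $N'$ with $2^{j-N'}\sqrt{H_{N'}}\le\kappa$ gives the coupling.

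Back on the original space, use this coupling to sample $G_I\sim\mathcal N(0,H_j\Id)$ from $S(I)$ and a fresh uniform variable $U_I'$. Then $G_I$ is independent of $\beta_I$, so $W^I=\beta_I+\lambda_IG_I$ is a Brownian motion. On $I=[s,u]$ we have $Z^j=S_s+\beta_I+\lambda_IS(I)$, and (ii) follows. Let $\F_I$ be generated by the restriction of $\zeta^j$ to $I$ and by the signs, uniform variables and level-$0$ bridges of all blocks contained in $I$. Then (i) holds.

\medskip\noindent\textbf{Step 3: reduction of (iii) to one time.}
On a block of level $0$, $|S-Z^0|\le2\max_t|S_t-S_s|+\max|\beta_I|$. By \eqref{eq:mgf}, Doob's inequality and the Gaussian tail of the bridge, this exceeds $\kappa a$ with probability at most $Ce^{Cp-a/C}$. A union bound over the fewer than $2n$ blocks gives $S-Z^0=O(\kappa p)$.

The path $Z^0-Z^N$ is affine on blocks of level $0$ and vanishes at $H_N$. So fix the left endpoint $t$ of a level-$0$ block $I_0$, with ancestors $I_1\subset\dots\subset I_N$. Then
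\begin{equation}\label{eq:branch}
\kappa^{-1}(Z^0_t-Z^N_t)=\sum_{j=1}^N\Lambda_{I_j}(t)B_{I_j}+\sum_{j=1}^N\Lambda_{I_j}(t)R_{I_j}.
\end{equation}
We will show that this is at most $Cp$ in norm, outside an event of probability $Ce^{-2p}$. By (ii), its $L^{2r}$ norm is at most $Cp$. The Cauchy--Schwarz inequality on the exceptional events then gives
\[
\E\max_t|Z_t^0-Z_t^N|^r\le(C\kappa p)^r(1+2ne^{-p}),
\]
which proves (iii). For a cell $i$, let $k(i)$ be the least $k$ with $i\in I_k$. At most $m_k$ cells have $k(i)=k$.

\medskip\noindent\textbf{Step 4: the large values.}
Let $\lambda_i$ be the ramp across cell $i$, and let $P_j$ denote linear interpolation on the grid $H_j\mathbb Z$. The coefficient of $y_i$ in the first sum of \eqref{eq:branch} is
\[
\sum_{1\le j\le N:\ 2^{j/8}<|y_i|}(P_{j-1}\lambda_i-P_j\lambda_i)(t).
\]
This sum telescopes, so it lies in $[-1,1]$. Its terms with $j<k(i)$ vanish. Hence the first sum of \eqref{eq:branch} is bounded by $\Xi=\sum_i|y_i|\one\{|y_i|>2^{k(i)/8}\}$. By independence and \eqref{eq:mgf},
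\[
\log\E e^{\Xi/(2D)}\le\sum_{k\ge0}m_k\,\E\big[e^{|y|/(2D)}\one\{|y|>2^{k/8}\}\big]\le Cp .
\]
Thus $\PP(\Xi>Cp)\le e^{-2p}$ for a larger $C$.

\medskip\noindent\textbf{Step 5: the truncated values.}
We claim that, outside an event of probability $Ce^{-2p}$,
\begin{equation}\label{eq:good}
\max_jb_{I_j}\le b_0\quad\text{and}\quad\sum_j\alpha_{I_j}^2\le Cp,
\end{equation}
for a constant $b_0$. Since $|v_{I_j,i}|^4\le16\cdot2^{j/2}$, Hoeffding's inequality shows that $\sum_i|v_{I_j,i}|^4$ exceeds its mean by $am_j$ with probability at most $e^{-a^2p/64}$. As $N\le3p$, we may therefore assume $\sum_i|v_{I_j,i}|^4\le Cm_j$ for all $j$. This also bounds $b_{I_j}$. By \eqref{eq:trunc}, $\sum_j|\E\Sigma_{I_j}-m_j\Id|^2/m_j\le Cp$. It remains to bound $\sum_j|T_j|^2$, where $T_j=m_j^{-1/2}(\Sigma_{I_j}-\E\Sigma_{I_j})$.

Condition on all the signs. The $y_i$ remain i.i.d., and the pairs used in $I_j$ become a fixed perfect matching of its cells. Thus $\Sigma_{I_j}=\sum_ev_{j,e}v_{j,e}^\top$, where $e=\{i,i'\}$ runs over the matching and $v_{j,e}=\chi_j(y_i)-\chi_j(y_{i'})$. Fix matrices $M_j$ with $\sum_j|M_j|^2=1$. Writing a dot for the Frobenius product, we have
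\[
\sqrt p\sum_jM_j\cdot T_j=\sum_{j,e}\xi_{j,e},\qquad
\xi_{j,e}=2^{-j/2}M_j\cdot\big(v_{j,e}v_{j,e}^\top-\E v_{j,e}v_{j,e}^\top\big).
\]
These variables are centered, with $|\xi_{j,e}|\le8\cdot2^{-j/4}$ and $\E\xi_{j,e}^2\le C2^{-j}|M_j|^2$.

We use Finner's inequality \cite{finner}. It states that if each $\xi_a$ is a function of a subfamily of some independent variables, and if for each variable the weights $w_a>0$ of the functions involving it sum to at most $1$, then $\E e^{\sum_a\xi_a}\le\prod_a(\E e^{\xi_a/w_a})^{w_a}$. Take
\[
w_{j,e}=(1-2^{-1/4})\,2^{-(j-k(e))/4},\qquad k(e)=\min_{i\in e}k(i).
\]
Cell $i$ lies in at most one edge at each level $j\ge k(i)$, and in none at lower levels. So its weights sum to at most $1$. Also $|\xi_{j,e}|/w_{j,e}\le C$. At each level, at most $m_k$ edges have $k(e)=k$. Hence
\[
\log\E e^{\sum\xi_{j,e}}\le C\sum_{j,e}\frac{\E\xi_{j,e}^2}{w_{j,e}}
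\le C\sum_j|M_j|^22^{-j}\sum_{k\le j}2^kp\,2^{(j-k)/4}\le Cp .
\]
So $\PP(\sum_jM_j\cdot T_j>a\sqrt p)\le e^{(C-a)p}$. The unit sphere of $\R^{ND^2}$ has a $\frac12$-net of size at most $5^{ND^2}\le e^{Cp}$. A union bound over the net gives $\PP(\sum_j|T_j|^2>Cp)\le e^{-2p}$, and \eqref{eq:good} follows.

Finally, put $F_j=\one\{b_{I_j}\le b_0\}(c|R_{I_j}|-\alpha_{I_j}^2)$, with $c$ from Lemma~\ref{lem:signs}. It is $\G_{j-1}$-measurable, and that lemma gives $\E[e^{F_j}\mid\G_j]\le2$. Thus $\E e^{\sum_jF_j}\le2^N$, and $\sum_jF_j\le N+2p$ outside an event of probability $e^{-2p}$. Together with \eqref{eq:good}, this gives $\sum_j|R_{I_j}|\le Cp$, which bounds the second sum of \eqref{eq:branch}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Every estimate below holds for all $r$, so products are handled by H\"older's inequality. For a block $I=[s,u]$ of level $j$, write $H=H_j$ and $\delta=\delta_j$, and define
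\[
\Psi^I_t(x)=\Phi_{s,t}(x;W^I)+g(x,s)\lambda_I(t)e_I .
\]
Define $X^j$ by $X^j_0=x_0$ and $X^j_t=\Psi^I_t(X^j_s)$ on the successive blocks of level $j$. We pass from $X$ to $X^0$, and then through $X^1,\dots,X^N$. Since $e_I$ is centered and $\|e_I\|_r\le C\sqrt H$, \eqref{eq:E3} and \eqref{eq:E4} give
\begin{equation}\label{eq:stab}
\Psi_t^I(x)-\Psi_t^I(y)=x-y+O(|x-y|\sqrt H),\qquad
[\Psi_u^I(x)-\Psi_u^I(y)-(x-y)]\le C|x-y| .
\end{equation}

\medskip\noindent\textbf{Step 1: a rough comparison.}
By \eqref{eq:E2}, on $I$,
\begin{equation}\label{eq:roughlocal}
\Phi_{s,t}(x;S)-\Psi^I_t(x)=g(x,s)(S_t-Z^j_t)+O(\br xH).
\end{equation}
The first term on the right vanishes at $t=u$. There the left side has mean at most $C\br xH^{3/2}$, by \eqref{eq:E1} and \eqref{eq:E4}. So $[\Phi_{s,u}(x;S)-\Psi^I_u(x)]\le C\br x\sqrt H$. By (i), the maps of block $I$ are independent of the $\sigma$-fields of the earlier blocks of level $j$. Also $X=O(\br{x_0})$ by \eqref{eq:E1}. Lemma~\ref{lem:acc} and \eqref{eq:stab} therefore give
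\begin{equation}\label{eq:rough}
\Big\|\max_{s\in H_j\mathbb Z\cap[0,H_N]}|X_s-X^j_s|\Big\|_r\le C\br{x_0}\sqrt{H_j}.
\end{equation}
In particular, $\|X_s^j\|_r\le C\br{x_0}$ at these times.

\medskip\noindent\textbf{Step 2: an anticipating shift.}
Let $j\ge1$, and abbreviate $\lambda_\pm=\lambda_{I^\pm}$ and $e_\pm=e_{I^\pm}$. The concatenation $W'$ of $W^{I^-}$ and $W^{I^+}$ is a Brownian motion on $I$. For $c=(c_-,c_+)\in\R^{2D}$, put $\phi^c=c_-\lambda_-+c_+\lambda_+$. By (ii),
\begin{equation}\label{eq:shift}
W'-W^I=\Delta_I\Lambda_I+\lambda_Ie_I-\lambda_-e_--\lambda_+e_+=\phi^a
\end{equation}
for a random vector $a$ with $\|a\|_r\le C\delta$. Put
\[
Y^c_t=\Phi_{s,t}(x;W^I+\phi^c),\qquad Q^c_t=Y^c_t-Y^0_t-g(x,s)\phi^c_t .
\]
Although $a$ may depend on all of $W^I$, we claim that
\begin{equation}\label{eq:Q}
Q^a=O(\br x\delta\sqrt H)\quad\text{on }I .
\end{equation}

First let $c,c'$ be deterministic, of norm at most $\sqrt H$. Then $|\dd\phi^c_t|\le2h/\sqrt H$, so $W^I+\phi^c$ satisfies \eqref{eq:M} in the filtration of $W^I$, by H\"older's inequality. In particular, \eqref{eq:E1} applies to $Y^c$ and $Y^{c'}$. The increment of $Q^c-Q^{c'}$ at time $t$ is
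\[
h\big(f(Y^c_t,t)-f(Y^{c'}_t,t)\big)
+\big(g(Y^c_t,t)-g(Y^{c'}_t,t)\big)\dd(W^I+\phi^c)_t
+\big(g(Y^{c'}_t,t)-g(x,s)\big)\dd\phi^{c-c'}_t .
\]
The partial sums of the last term are $O(\br x\sqrt H|c-c'|)$. In the first two terms, use $|Y^c-Y^{c'}|\le|Q^c-Q^{c'}|+C\br x|c-c'|$. Then \eqref{eq:M} and Gronwall's inequality give
\[
Q^c-Q^{c'}=O(\br x\sqrt H\,|c-c'|).
\]
The map $c\mapsto Q^c$ is continuous, and $Q^0=0$. Kolmogorov's chaining argument, with $r>2D$ and the maximum norm on paths, yields
\[
\Big\|\sup_{|c|\le\rho}\max_t|Q^c_t|\Big\|_r\le C\br x\sqrt H\,\rho\qquad(0<\rho\le\sqrt H).
\]
Let $\Theta=\sup_{|c|\le\sqrt H}(1+|c|/\delta)^{-2}\max_t|Q^c_t|$. Summing over the ball $|c|\le\delta$ and the shells $2^{k-1}\delta<|c|\le2^k\delta$ gives $\|\Theta\|_{2r}\le C\br x\delta\sqrt H$.

On the event $|a|\le\sqrt H$ we have $\max|Q^a|\le\Theta(1+|a|/\delta)^2$, which gives the required bound. For the complementary event, apply \eqref{eq:E2} separately to the Brownian motions $W'$ and $W^I$. This gives $\|\max|Q^a|\|_{2r}\le C\br xH$, while $\PP(|a|>\sqrt H)^{1/(2r)}\le C\delta/\sqrt H$. The Cauchy--Schwarz inequality completes the proof of \eqref{eq:Q}.

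\medskip\noindent\textbf{Step 3: consecutive levels on one block.}
Let $\bar s$ be the midpoint of $I$, and let $x'=\Psi^{I^-}_{\bar s}(x)=Y^a_{\bar s}+g(x,s)e_-$. The evolution of $X^{j-1}$ across $I$ is given by $\Psi'_t(x)=\Psi_t^{I^-}(x)$ on $I^-$ and $\Psi'_t(x)=\Psi_t^{I^+}(x')$ on $I^+$.

Since $Y^a_t=\Phi_{s,t}(x;W')$, the pair $(Y^a_{\bar s},x')$ is $\F_{I^-}$-measurable, and hence independent of $\F_{I^+}$. By \eqref{eq:E3} and \eqref{eq:E1}, on $I^+$,
\[
\Phi_{\bar s,t}(x';W')=Y^a_t+g(x,s)e_-+O(\br x\delta\sqrt H),\qquad
g(x',\bar s)e_+=g(x,s)e_++O(\br x\delta\sqrt H).
\]
So $\Psi'_t(x)=Y^a_t+g(x,s)(\lambda_-(t)e_-+\lambda_+(t)e_+)+O(\br x\delta\sqrt H)$ on all of $I$. With \eqref{eq:shift} and \eqref{eq:Q}, this gives
\begin{equation}\label{eq:local}
\Psi'_t(x)-\Psi^I_t(x)=g(x,s)\Delta_I\Lambda_I(t)+O(\br x\delta\sqrt H).
\end{equation}

The terms $g(x,s)e_I$, $g(x,s)e_-$ and $g(x',\bar s)e_+$ are centered. So by \eqref{eq:E4}, both $\E\Psi^I_u(x)-x$ and $\E\Psi'_u(x)-x$ are sums of terms $h\,\E f(\cdot,t)$. In the first, the argument is $Y^0_t$. In the second, it is $Y^a_t$ on $I^-$ and $\Phi_{\bar s,t}(x';W')$ on $I^+$. These arguments differ by $O(\br x\delta)$, so the means differ by at most $C\br x\delta H$. Since $\Lambda_I(u)=0$, we obtain
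\[
[\Psi'_u(x)-\Psi^I_u(x)]\le C\br x\delta .
\]
Lemma~\ref{lem:acc} and \eqref{eq:stab} now give
\begin{equation}\label{eq:fine}
\Big\|\max_{s\in H_j\mathbb Z\cap[0,H_N]}|X^{j-1}_s-X^j_s|\Big\|_r\le C\br{x_0}\delta_j .
\end{equation}

\medskip\noindent\textbf{Step 4: summing the levels.}
Apply \eqref{eq:local} at $x=X^{j-1}_s$, and use \eqref{eq:stab} and \eqref{eq:fine}. By \eqref{eq:rough} and \eqref{eq:E1}, $g(X^{j-1}_s,s)=g(X_t,t)+O(\br{x_0}\sqrt H)$ on $I$. Hence, on $I$,
\[
X^{j-1}_t-X^j_t=g(X_t,t)(Z^{j-1}_t-Z^j_t)+(X^{j-1}_s-X^j_s)+O(\br{x_0}\delta\sqrt H).
\]
Taking the maximum of the last term over the at most $2/H$ blocks costs a factor $(2/H)^{1/r}\le(2/H)^{1/2}$. So, on all of $[0,H_N]$,
\[
X^{j-1}_t-X^j_t=g(X_t,t)(Z^{j-1}_t-Z^j_t)+O(\br{x_0}\delta_j).
\]
The matrix $g(X_t,t)$ does not depend on $j$, so the main terms telescope. By (iii),
\[
X^0_t-X^N_t=g(X_t,t)(Z^0_t-Z^N_t)+O\Big(\br{x_0}\sum_j\delta_j\Big)=O(\br{x_0}\kappa p).
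\]

On a block of level $0$, \eqref{eq:stab}, \eqref{eq:roughlocal} and \eqref{eq:rough} give
\[
X_t-X^0_t=g(X_s,s)(S_t-Z^0_t)+(X_s-X^0_s)+O(\br{x_0}H_0).
\]
Take the maximum over blocks, and use (iii) and $\sqrt{H_0}\le\kappa p$. This gives $X-X^0=O(\br{x_0}\kappa p)$. Finally, $X^N_t-\Phi_{0,t}(x_0;W)=O(\br{x_0}\delta_N)$ by (ii). Adding the three bounds proves the lemma.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Put $g_0=g(x_0,0)$. Choose a unit vector $\theta$ such that $\xi=\theta\cdot g_0z$ is not Gaussian, and let $\sigma^2>0$ be its variance. The Cram\'er rate function of $\xi$ is finite and continuous near $0$. It differs from $a^2/(2\sigma^2)$ at arbitrarily small $a>0$, since otherwise Legendre duality and analyticity would give $\xi$ a Gaussian moment generating function. Fix such an $a$, and label the two rate functions so that $J_1(a)<J_2(a)$. Choose $\eps,\nu>0$ with
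\[
\nu J_1(a+\eps)<\tfrac14<\nu J_2(a).
\]
Let $\ell=\lceil\nu\log n\rceil$ and $M=\lfloor n^{1/4}\rfloor$, and consider the largest of $M$ independent sums of $\ell$ terms. By Cram\'er's theorem, with probability tending to $1$, it is at least $(a+\eps)\ell$ for the first law and at most $a\ell$ for the second.

The functional $F(\omega)=\max_{1\le i\le M}\theta\cdot(\omega_{i\ell h}-\omega_{(i-1)\ell h})$ is $2$-Lipschitz. It depends only on times up to $H=M\ell h=o(n^{-1/2})$. On $[0,H]$, \eqref{eq:E2} and its continuous form give $X=x_0+g_0S+O(\br{x_0}H)$ and $x=x_0+g_0W+O(\br{x_0}H)$. Hence $|F(X)-F(x)|\ge\eps\ell/(2\sqrt n)$ with probability tending to $1$, uniformly over couplings. This proves (a).

(b) Let $z=\pm n^{1/q}$ with probability $1/(2n)$ each. Otherwise let $z=\pm b$ with equal probabilities, where $b\le1$ is chosen to make the variance $1$. Then $\E|z|^q\le2$ and $\E\max_{k<n}|z_k|\ge(1-e^{-1})n^{1/q}$. The largest absolute increment over one grid step is a $2$-Lipschitz functional. Its mean for Brownian motion is at most $C\sqrt{\log n/n}$. Therefore $2\W_1\ge(1-e^{-1})n^{1/q-1/2}-C\sqrt{\log n/n}$, which proves (b).
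\end{proof}

\subsection{Noise Without a Common Law}

\begin{proof}[Proof of Proposition~\ref{prop:indep}]
Cover $[0,1]$ by intervals $I=[s,u]$ of $m=\lceil\sqrt{n/\log n}\rceil$ steps, and put $H=m/n$. The path $S$ is admissible for $r=2$ and $r=4$. Independently on each interval, use Lemma~\ref{lem:clt} and an independent Brownian bridge to construct $W$ with $\|S(I)-W(I)\|_2\le C\sqrt h$. For $r=2$, Lemma~\ref{lem:euler} gives
\[
[\Phi_{s,u}(x;S)-\Phi_{s,u}(y;W)-(x-y)]\le C|x-y|+C\br x(m^{-1/2}+\sqrt H).
\]
By Lemma~\ref{lem:acc}, the largest difference between the two Euler paths at the endpoints of the intervals has $L^2$ norm at most $C\br{x_0}(m^{-1/2}+\sqrt H)$.

By \eqref{eq:E1} and \eqref{eq:E2}, the largest oscillation of $X$ within an interval has $L^2$ norm at most
\[
C\br{x_0}\Big(\sqrt H+\big\|\max_I\max_{t\in I}|S_t-S_s|\big\|_4\Big).
\]
Split each $z_k$ according to whether $|z_k|\le\sqrt{m/\log n}$, and center both parts. By Bernstein's maximal inequality and a union bound, the bounded parts contribute at most $C\sqrt{H\log n}$ to the last norm. The remaining parts have variance at most $C\log n/m$. By the Burkholder--Rosenthal inequality, their largest partial sum within one interval has fourth moment at most $C(\log^2n+m)\le Cm$. Summing over the intervals and rescaling by $\sqrt h$, they contribute at most $Cn^{-1/4}$.

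The same oscillation bound holds for the Gaussian Euler path. All these terms are at most $C\br{x_0}(n^{-1}\log n)^{1/4}$, and \eqref{eq:em} completes the proof.
\end{proof}

\end{document}
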